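\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Var}{Var}

\title{Binary Embeddings for Euclidean Distances in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a data-oblivious embedding of the unit ball of $\R^n$ into $\{\pm1\}^m$ that takes $O(n+m)$ operations per point and preserves the distances in any finite set $\cT$ up to a relative error $\epsilon$ and a small additive error. For $m=\lambda p$ with $p\asymp\epsilon^{-2}\log|\cT|$, and for any fixed order $r$, the additive error is $O(\min\{\lambda^{-r},\exp(-c\lambda n^{-1/r})\})$. Zhang and Saab obtained $O(\lambda^{-r+1/2})$ on arbitrary data with a transform that costs $n\log n$. Our result needs no spreadness assumption and no bound on $|\cT|$. For well-spread data we determine, up to a constant, how many coordinates an embedding must read, and we match this number in running time. In sufficiently high dimension, distances are recovered in time linear in the code length. Otherwise they are recovered by a polynomial-time convex program.
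\end{abstract}

\section{Introduction}

Many tasks on high-dimensional data depend only on pairwise distances, so each point can be replaced by a short summary from which distances are estimated. By the Johnson--Lindenstrauss (JL) lemma \cite{JL}, $p=O(\epsilon^{-2}\log|\cT|)$ random linear measurements determine the distances in a finite set $\cT\subset\R^n$ up to a factor $1\pm\epsilon$. Taking these measurements costs more than reading the data. Structured matrices need $O(n\log n)$ or $O(n\log p)$ operations in suitable ranges of $p$ \cite{AC,AL,JPSSS}, and sparse matrices need $O(\epsilon^{-1}\log|\cT|)$ operations per coordinate \cite{KN}. We show that this overhead can be avoided for binary summaries.

\subsection{Related Work}

A binary embedding consists of a random map $f$ into $\{\pm1\}^m$ and a decoder $\Delta$, drawn together without looking at the data. For $\cT$ in the unit ball $B_2^n$ we ask that
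\begin{equation}\label{goal}
\bigl|\Delta(f(x),f(y))-\|x-y\|_2\bigr|\le\epsilon\|x-y\|_2+\alpha\qquad\text{for all }x,y\in\cT .
\end{equation}
If the error is purely additive, it decays like $m^{-1/2}$, and this rate is optimal in high dimension \cite{AK,DS}. Dirksen, Mendelson and Stollenwerk \cite{DMS} attain it, up to logarithms, in time $O(n\log n)$. The recent quantizers for inner products in \cite{FIKKP,KoN} use randomized Hadamard transforms and have the same cost.

The relative term in \eqref{goal} allows $\alpha$ to decay much faster, so that short distances remain meaningful. Huynh and Saab \cite{HS} apply noise shaping to a fast JL transform with $p\gtrsim\epsilon^{-2}\log|\cT|\log^4n$. They obtain polynomial or exponential decay in $\lambda=m/p$, in time $O(n\log n)$. Zhang and Saab \cite[Theorem 4.2]{ZS} remove the factor $\log^4n$ and get $\alpha=O_r(\lambda^{-r+1/2})$ from $\Sigma\Delta$ quantization of order $r$. On arbitrary data they also pay $n\log n$ for a Hadamard transform. On well-spread data they omit the transform, but their argument then needs the \emph{differences} $x-y$ to be well spread (Remark~\ref{rem}). Indyk and Wagner \cite{IW} compress optimally with purely relative error, by a scheme that sees the whole data set.

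Hashing sketches \cite{CCF,TZ} run in linear time when the failure probability is constant. A union bound over $\cT$ requires failure probability $|\cT|^{-2}$, and reaching it by repetition multiplies the time by $\log|\cT|$. The difficulty is thus to make the failure probability exponentially small while spending $O(1)$ operations per coordinate.

\subsection{Methods and Contributions}

The embedding has two linear-time stages. A nonlinear stage replaces $x$ by two well-spread vectors, and a random linear stage compresses each of them. We do not require the linear stage to be a near-isometry, because the decoder corrects its distortion.

\begin{quote}
\textbf{Algorithm 1: Embedding a point $x\in B_2^n$.}
\begin{enumerate}
\item Compute the well-spread vectors $\psi_1(x),\psi_2(x)$ of Lemma~\ref{flat}.
\item Sketch and quantize each of them, using Lemma~\ref{high} if $n$ is large and Lemma~\ref{low} otherwise. Output the bits.
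\end{enumerate}
\textbf{Algorithm 2: Recovering a distance from two codes.}
\begin{enumerate}
\item For $a=1,2$, decode an estimate $Z_a$ of $\|\psi_a(x)-\psi_a(y)\|_2^2$.
\item Output $\sqrt{\max\{Z_2-Z_1,0\}}$.
\end{enumerate}
\end{quote}

We make three contributions. The first is the following guarantee.

\begin{theorem}[Main result]\label{intro}
Let $r,\lambda\ge1$ and $N\ge2$ be integers, $\epsilon\in(0,\frac12]$ and $\delta\in(0,\frac14]$. Put $p=\lceil\epsilon^{-2}\rceil\lceil\log(N^2/\delta)\rceil$ and $m=\lambda p$. There is a binary embedding $f:B_2^n\to\{\pm1\}^m$, computable in $O_r(n+m)$ operations and with a polynomial-time decoder, such that for every $\cT\subset B_2^n$ with $|\cT|\le N$, with probability at least $1-\delta$,
\[
\bigl|\Delta(f(x),f(y))-\|x-y\|_2\bigr|\le C_r\min\bigl\{\lambda^{-r},\,e^{-c_r\lambda n^{-1/r}}\bigr\}+\epsilon\|x-y\|_2
\qquad\text{for all }x,y\in\cT.
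\]
\end{theorem}

So the error bound of \cite{ZS} holds in linear time at every order, for arbitrary data and any number of points. Once $\lambda$ exceeds a small power of $n$, the decay is exponential. To our knowledge, no earlier linear-time embedding achieves either rate in this generality.

Second, we determine how much time spreadness can save. If the data satisfy $\|x\|_\infty\le K/\sqrt n$, then achieving \eqref{goal} requires reading
\[
\Theta\bigl(\min\{n,\ K^2\alpha^{-2}\log(N/\delta)\}\bigr)
\]
coordinates of a point. Our running time is of this order, plus the time to write the code.

Third, when $n\ge\alpha^{-O(1)}\log(N/\delta)$, our code has only $O(p\log(2+\epsilon/\alpha))$ bits and is decoded in linear time. For $\alpha=\lambda^{-r}$, this is within a constant of the compressed length $O(rp\log\lambda)$ in \cite{ZS}. In lower dimension the faster embedding has a price. We do not obtain this compression there, and our decoder is slower than that of \cite{ZS}; see Section~\ref{complexity}.

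\section{Preliminaries}

\subsection{Notation and definitions}

The letters $C,c$ and the symbols $O,\lesssim$ involve positive constants that are absolute unless a subscript says otherwise. An arithmetic operation, comparison, rounding or table look-up costs one unit, and the decoder may take square roots. We never pack several numbers into one word. As in \cite{ZS}, the embedding is drawn and stored in advance and has random access to its input. For $K\ge1$ let
\[
\cW_K^n=\{x\in B_2^n:\|x\|_\infty\le K/\sqrt n\}.
\]
This set is the whole ball when $K\ge\sqrt n$.

We write $\|A\|_{a,b}$ for the operator norm from $\ell_a$ to $\ell_b$, and $\|v\|_{[s]}$ for the Euclidean norm of the $s$ largest entries of $v$ in modulus. Fewer than $s$ entries exceed $\|v\|_{[s]}/\sqrt s$ in modulus, and $\|v\|_{[s']}\le\sqrt{s'/s}\,\|v\|_{[s]}$ for $s'\ge s$. Deleting the $s$ largest entries leaves a vector of Euclidean norm at most $\|v\|_1/\sqrt s$.

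We use the \emph{median rule}, a consequence of Hoeffding's inequality: if each of $4L+1$ independent estimates lies in an interval with probability at least $0.9$, then their median does so with probability at least $1-e^{-L}$.

\begin{definition}[Code]\label{code}
An $(\epsilon,\alpha,L)$-code of length $m$ for $\cW\subset\R^n$ is a random map $f:\cW\to\{\pm1\}^m$ with a decoder that has the following property. For fixed $x,y\in\cW$ and $t=\|x-y\|_2$, it computes from $f(x),f(y)$ a number $Z$ such that
\[
|Z-t^2|\le\epsilon t^2+\alpha t+\alpha^2
\]
with probability at least $1-e^{-L}$.
\end{definition}

Throughout, $L\ge1$ is an integer, $q=\lceil\epsilon^{-2}\rceil$ and $p=qL$. An absolute constant in the error or in the failure probability can be removed by dividing $\epsilon,\alpha$ by a constant and adding a constant to $L$. We do this without further comment.

\begin{definition}[Sampling matrix]\label{sampling}
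For an integer $u\ge1$, define $S\in\R^{q\times n}$ by
\[
(Sx)_j=\sqrt{\frac n{qu}}\sum_{i=1}^u\sigma_{ji}\,x_{I_{ji}},
\]
where the signs $\sigma_{ji}$ and the indices $I_{ji}\in[n]$ are independent and uniform.
\end{definition}

This is a subsampled form of the sketch in \cite{AMS}. Expanding in the signs gives
\[
q^2\,\E(Sv)_j^2(Sw)_j^2\le\frac nu\sum_iv_i^2w_i^2+\|v\|_2^2\|w\|_2^2+2\langle v,w\rangle^2.
\]
Since the rows are independent,
\begin{equation}\label{var}
\E\langle Sv,Sw\rangle=\langle v,w\rangle,\qquad
\Var\langle Sv,Sw\rangle\le\frac n{qu}\sum_iv_i^2w_i^2+2\epsilon^2\|v\|_2^2\|w\|_2^2 .
\end{equation}

\subsection{Linear-time transforms}

The first lemma takes the place of the Hadamard preprocessing in \cite{ZS}. It is proved in Appendix~\ref{app-flat}.

\begin{lemma}[Flattening]\label{flat}
For $\alpha\in(0,\frac12]$ there are maps $\psi_1,\psi_2:B_2^n\to\R^{2n}$, computable in $O(n)$ operations, with $\psi_a(0)=0$ and $\|\psi_a(x)\|_\infty\le C\alpha^{-18}/\sqrt n$. For all $x,y\in B_2^n$, the distances $t=\|x-y\|_2$ and $t_a=\|\psi_a(x)-\psi_a(y)\|_2$ satisfy
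\[
t_a^2\le2t^2+\alpha^2,\qquad|t_2^2-t_1^2-t^2|\le\alpha^2 .
\]
\end{lemma}

The second lemma is the main technical step. It is proved in Appendix~\ref{app-sketch}.

\begin{lemma}[Linear-time sketch]\label{sketch}
Let $\nu\ge2$ be an integer. Let $\Lambda$ be a power of two that is sufficiently large in terms of $\nu$, and put $Q=\Lambda^\nu$. Let $d$ be a power of two with $\Lambda^{21}p\le d\le QL$, and put $\eta=Q^{-3}/\sqrt d$. There are a random matrix $G$ with $d$ columns, obtained by stacking independent matrices $G_0$ and $G_1$, and an associated decoder $\Dec$, with the following properties.
\begin{itemize}
\item[(a)] $G$ has at most $\Lambda^{21}p$ rows, satisfies $\|G\|_{\infty,\infty}\le Q^5$, and can be applied in $O_\nu(d)$ operations. The decoder takes $O_\nu(dQ^C)$ operations, and $\Dec(0)=0$.
\item[(b)] Fix $z$ with $\|z\|_2\le1$ and $\|z\|_\infty\le Q/\sqrt d$. Let $\xi=(\xi_0,\xi_1)$ satisfy $\|\xi\|_\infty\le\eta$, where $\xi_0$ may depend on $G_0$ only and $\xi_1$ is arbitrary. With probability at least $1-C_\nu e^{-L}$,
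\[
\bigl|\Dec(Gz+\xi)-\|z\|_2^2\bigr|\le C\epsilon .
\]
\end{itemize}
\end{lemma}

When $Q\asymp_\nu d$, the hypothesis on $\|z\|_\infty$ can be made vacuous. The lemma then gives a linear-time sketch with $O_\nu(\epsilon^{-2}Ld^{21/\nu})$ rows and failure probability $O_\nu(e^{-L})$ for every vector in the ball.

The decoder works in three steps. A constant number of hash tables, as in \cite{CCF}, estimate all but about $L$ coordinates of $z$. A cascade of Tanner maps then repairs the remaining coordinates, wherever they lie. Finally, the resulting approximation of $z$ is used to reduce the variance of $\|Sz\|_2^2$.

Several of these ideas have earlier sources. Separating error reduction from error correction, and shrinking the dimension geometrically, follow Spielman's linear-time codes \cite{Sp}. Our analysis of a single Tanner map adapts the spread-boosting argument of \cite{GLR,GLW}. Kernels of random constant-degree matrices contain almost sparse vectors \cite{GMM}, which is why we ask only for a weak lower bound on sparse vectors. Sparse recovery with very small failure probability is studied in \cite{GNPRS}.

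\section{Quantization}

We use two quantizers for well-spread vectors, both analyzed in Appendix~\ref{app-quant}. In this section $0<\alpha\le\epsilon\le\frac12$. The first quantizer rounds $Sx$ twice with independent dithers. Two dithers are also used in \cite{JC,DS}, and coarse random rounding in \cite{AK}.

\begin{lemma}\label{high}
$\cW_K^n$ has an $(\epsilon,\alpha,L)$-code of length $m=O(p\log(2\epsilon/\alpha))$, with embedding time $O(K^2L/\alpha^2)$ and decoding time $O(m)$.
\end{lemma}

This running time exceeds $n$ when $n<K^2L/\alpha^2$. In that range we round $Gx$ instead, and the decoder searches for the scale of $\|x-y\|_2$.

\begin{lemma}\label{low}
Let $n\le K^2L/\alpha^2$, let $\nu\ge2$ be an integer, and put $\mu=\min\{n,K/\alpha\}$. Then $\cW_K^n$ has an $(\epsilon,\alpha,L)$-code of length $m=O_\nu(p\mu^{44/\nu}\log(K/\alpha))$, with embedding time $O_\nu(n+m)$ and decoding time $O_\nu(n\mu^C\log(K/\alpha))$.
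\end{lemma}

\section{Main Results}

The full statement covers all degrees of spreadness, with $K=\sqrt n$ corresponding to arbitrary data. Its proof is in Appendix~\ref{app-main}.

\begin{theorem}[Main result]\label{main}
Let $n,N\ge2$, $1\le K\le\sqrt n$, $\epsilon,\alpha\in(0,\frac12]$ and $\delta\in(0,\frac14]$. Put
\[
L=\lceil\log(N^2/\delta)\rceil,\qquad p=\lceil\epsilon^{-2}\rceil L,\qquad T_*=\min\{n,K^2L/\alpha^2\}.
\]
Call a binary embedding of $\cW_K^n$ \emph{accurate} if, for every $\cT\subset\cW_K^n$ with $|\cT|\le N$, it satisfies \eqref{goal} with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] For every $\gamma\in(0,1)$ there is an accurate embedding with
\[
m\le C_\gamma\,p\,\min\{n,1/\alpha\}^\gamma\log(1/\alpha)
\]
and embedding time $O_\gamma(T_*+m)$. Its decoding time is $O_\gamma(\min\{L\alpha^{-C},\,n^C\log(1/\alpha)\})$.
\item[(ii)] If $n\ge L\min\{K^2\alpha^{-2},\alpha^{-38}\}$, there is an accurate embedding with $m\le Cp\log(2+\epsilon/\alpha)$, embedding time $O(T_*)$ and decoding time $O(m)$.
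\item[(iii)] If $\alpha\le\frac1{20}$, every accurate embedding reads at least $cT_*$ coordinates of its input in the worst case. This holds for any code length and any decoder, even if the coordinates are chosen adaptively.
\end{itemize}
\end{theorem}

To deduce Theorem~\ref{intro}, take $K=\sqrt n$ and $\gamma=1/(2r)$ in (i). The length is then at most $C'_rp\min\{\alpha^{-1/r},n^{1/r}\log(1/\alpha)\}$. This is at most $\lambda p$ for
\[
\alpha=\min\bigl\{(C'_r/\lambda)^r,\ \exp(-\lambda n^{-1/r}/C'_r)\bigr\},
\]
and we pad the code to length $\lambda p$. If this $\alpha$ exceeds $\frac12$, the estimate $0$ already has error at most $4\alpha$.

\begin{remark}\label{rem}
Theorems 1.1 and 4.2(i) of \cite{ZS} assume that the points are well spread, but their proof applies this assumption to differences. With the assumption on the points alone, the conclusion can fail.

To see this, fix $r,\epsilon,p$ and let $n$ be large. A given column of their sparse matrix $A$ is nonzero with probability $O_r(p/(\epsilon n))$, whatever $\lambda$ is. Let $x,y\in\{\pm\kappa/\sqrt n\}^n$ differ in a fraction $\beta\approx c_r\epsilon/p$ of the coordinates, where the radius $\kappa\asymp(\log m)^{-1/2}$ is permitted in \cite{ZS}. With probability at least $0.9$ we have $Ax=Ay$, and the estimated distance is $0$. The true distance is $2\kappa\sqrt\beta$, which is much larger than $\lambda^{-r+1/2}$ for large $\lambda$. Theorem~\ref{main} gives the correct cost under the assumption on the points.
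\end{remark}

\section{Computational and Space Complexity}\label{complexity}

\textbf{Embedding.} By Theorem~\ref{main}(iii), the time in (i) and (ii) is optimal up to a constant, apart from writing the output. The stored description of the embedding has $O_\gamma(T_*)$ entries, plus a table of $O(n^2)$ indices when flattening is used. Each point accesses only $O(n)$ entries of that table. The table and several partitions and matrices depend only on the parameters. We prove that they exist by the probabilistic method, and we do not count the time to find them. The constants are large, and we make no claim about practical speed.

\textbf{Distance estimation.} Our decoders are not norms of linear images of the codes. In the range of Theorem~\ref{main}(ii) they take medians of inner products. Outside that range they solve a convex program, in time linear in $L$ and polynomial in $1/\alpha$. We leave open whether the length and decoding time in (ii) can be achieved in every dimension with linear embedding time.

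\textbf{Comparison.} The table lists guarantees for data that need not be well spread, with $m=\lambda p\le n$ and $r$ fixed.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Additive error & Embedding time\\ \hline
Dirksen--Mendelson--Stollenwerk \cite{DMS} & $\sqrt{L/m}$, up to logarithms & $O(n\log n)$\\
Huynh--Saab \cite{HS} & exponentially small in $\lambda/\log^4n$ & $O(n\log n)$\\
Zhang--Saab \cite{ZS} & $O(\lambda^{-r+1/2})$ & $O(n\log n)$ if $p^{3/2}\le m$\\
Theorem~\ref{intro} & $O(\min\{\lambda^{-r},e^{-c\lambda n^{-1/r}}\})$ & $O(n)$\\ \hline
\end{tabular}
\end{center}
The last three rows also have relative error $\epsilon$.

\appendix

\section{Proof of Lemma~\ref{flat}}\label{app-flat}

\textbf{Layers.} Let $W=\lceil C\alpha^{-2}\rceil$ with $C$ large. Put $\theta_0=0$ and $\theta_j=W^{j+7}/\sqrt n$ for $j\ge1$. Let $c_j$ clip a real number to $[-\theta_j,\theta_j]$, and let $g_j=c_{j+1}-c_j$. The functions $g_j$ are nondecreasing and sum to the identity. So for real $v,w$, the numbers $a_j=g_j(v)-g_j(w)$ have a common sign and sum to $v-w$. Define
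\[
E_1(v,w)=\sum_{j\ge1}a_j^2,\qquad E_2(v,w)=\sum_{j\ge0}(a_j+a_{j+1})^2.
\]
Both are at most $2(v-w)^2$; for $E_2$, sum over even and odd $j$ separately. Moreover,
\[
(v-w)^2-(E_2-E_1)=2\sum_{j\ge2}a_j\bigl(c_{j-1}(v)-c_{j-1}(w)\bigr).
\]
If the $j$th term is nonzero then, up to symmetry, $v>\theta_j$ and $w<\theta_{j-1}$. Hence $|v-w|\ge\theta_j/2$, and $|c_{j-1}(v)-c_{j-1}(w)|\le2\theta_j/W\le4|v-w|/W$. It follows that
\begin{equation}\label{layers}
|E_2-E_1-(v-w)^2|\le8(v-w)^2/W .
\end{equation}

\textbf{Copies.} Give each pair $(i,j)$ with $i\in[n]$, $j\ge1$ and $\theta_j<1$ a set of $b_j=W^{2j+6}=n\theta_j^2W^{-8}$ \emph{copies}. Call them active for $x$ if $|x_i|>\theta_j$. Summing a geometric series shows that $x\in B_2^n$ has at most $2nW^{-8}$ active copies.

Put $N_0=4nW^{-8}$ and $\beta=W^{-6}$. We claim that each copy can be assigned a cell in $[n]$ so that, in every family of pairs with at most $N_0$ copies in total, at most $2\beta N_0$ copies share a cell with another copy of the family. The number of such families is at most
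\[
e^{\beta N_0}\prod_{j\ge1}(1+e^{-\beta b_j})^n\le\exp\bigl(\beta N_0+2ne^{-W^2}\bigr)\le e^{2\beta N_0}.
\]
Assign the cells independently and uniformly, and expose the copies of one family in turn. Each lands in an occupied cell with conditional probability at most $N_0/n$. So the probability of at least $u=\lceil\beta N_0\rceil$ such landings is at most
\[
(eN_0/u)^u(N_0/n)^u\le(4eW^{-2})^u\le e^{-3\beta N_0}.
\]
The number of copies that share a cell is at most twice the number of such landings. A union bound proves the claim, and we fix a good assignment.

\textbf{The maps.} The first $n$ coordinates of $\psi_1(x)$ are zero, and those of $\psi_2(x)$ are $c_2(x_i)=(g_0+g_1)(x_i)$. The last $n$ coordinates are the cells, initially zero. Each active copy of $(i,j)$ overwrites its cell with
\[
g_j(x_i)/\sqrt{b_j}\ \text{ in }\psi_1(x),\qquad (g_j+g_{j+1})(x_i)/\sqrt{b_j}\ \text{ in }\psi_2(x).
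\]
This takes $O(n)$ operations. The displayed values vanish for inactive copies, and their modulus is at most $\theta_{j+2}/\sqrt{b_j}=W^6/\sqrt n$. Thus $\|\psi_a(x)\|_\infty\le\theta_2=W^9/\sqrt n$.

If every copy had its own cell, $t_a^2$ would equal $\sum_iE_a(x_i,y_i)$. Apply the claim to the pairs that are active for $x$ or for $y$. The shared cells, and the copies assigned to them, contribute at most $2\beta N_0\cdot4W^{12}/n=32W^{-2}$ to either quantity. All other contributions agree. So the two quantities differ by at most $32W^{-2}$. With \eqref{layers} and $t\le2$, this gives
\[
t_a^2\le2t^2+32W^{-2},\qquad|t_2^2-t_1^2-t^2|\le32W^{-1}+64W^{-2}\le\alpha^2 ,
\]
which proves the lemma. \qed

\section{Proof of Lemma~\ref{sketch}}\label{app-sketch}

Let $\ell$ be the power of two in $[\log_2Q,2\log_2Q)$, and put
\[
d'=d/\ell,\qquad k=\Lambda^{18}p,\qquad\tau=k^{-1/2},\qquad D=10\nu-1 .
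\]
The hypotheses of the lemma give
\begin{equation}\label{ranges}
L\le k\le d/\Lambda^3,\qquad \tau\sqrt L\ge Q^{-1/2},\qquad\epsilon\ge Q^{-1/2}.
\end{equation}
Since $\Lambda$ is large in terms of $\nu$, any fixed positive power of $\Lambda$ dominates constants depending on $\nu$ and fixed powers of $\ell$. We use this freely.

We need two auxiliary lemmas. The first reduces the dimension by the factor $\ell$ in linear time. After that reduction we can afford the Hadamard transforms in the second.

\begin{lemma}[Tanner cascade]\label{tanner}
There is a matrix $A\in\R^{d'\times d}$ such that $A$ and $A^\top$ can be applied in $O(\nu d)$ operations, each column of $A$ has at most $\Lambda$ nonzero entries, and $\|A\|_{2,2},\|A\|_{\infty,\infty}\le\Lambda$. Moreover, every $(d/\Lambda)$-sparse vector $v$ satisfies
\begin{equation}\label{lower}
\|v\|_2\le\Lambda\bigl(\|Av\|_2+\sqrt d\,Q^{-2}\|v\|_\infty\bigr).
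\end{equation}
\end{lemma}

\begin{proof}
We first halve the dimension once. Let $B\ge2^{150}$ and $a\in[B^6,d]$ be powers of two.

\emph{The inner matrix.} Let $H$ be the orthogonal Walsh--Hadamard matrix of order $B/4$, and let $U=[\Sigma_1H\ \ \Sigma_2H\ \ \Sigma_3H\ \ \Sigma_4H]$ with diagonal sign matrices $\Sigma_i$. Then $U$ has unit columns and $\|U\|_{2,2}=2$. For random signs, the inner product of two distinct columns exceeds $\frac12B^{-1/3}$ in modulus with probability at most $2\exp(-B^{1/3}/32)$. Fix signs for which this happens for no pair. By Gershgorin's theorem, $\|w\|_2\le2\|Uw\|_2$ whenever $w$ is $B^{1/3}$-sparse.

\emph{The partitions.} There are two partitions of $[a]$ into blocks of size $B$ such that, for $1\le s\le a/B^5$, any $s$ blocks of the first and any $s$ blocks of the second have fewer than $3s$ coordinates in common. Indeed, for random partitions the probability of failure is at most
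\[
\sum_s\binom{a/B}s^2\binom{sB}{3s}\Bigl(\frac{sB}a\Bigr)^{3s}\le\sum_s\Bigl(\frac{e^2B^4s}a\Bigr)^s\le\sum_{s\ge1}(e^2/B)^s<1 .
\]
Let $A_B:\R^a\to\R^{a/2}$ apply $U$ to every block of both partitions. This map and its transpose cost $O(a\log B)$ operations. Its column sparsity and both of its operator norms are at most $B$.

\emph{Peeling.} Suppose that $v\in\R^a$ has support $E_0$ with $|E_0|\le a/B^5$. Let $E_{i+1}$ consist of the elements of $E_i$ both of whose blocks contain more than $B^{1/3}$ elements of $E_i$. Each partition has at most $|E_i|B^{-1/3}$ such blocks, so
\[
|E_{i+1}|\le3B^{-1/3}|E_i|\le B^{-1/4}|E_i|.
\]
Every other block $b$ satisfies $\|v_{b\cap E_i}\|_2\le2\|Uv_b\|_2+4\|v_{b\setminus E_i}\|_2$. These blocks cover $E_i\setminus E_{i+1}$, and each coordinate lies in at most two of them. Minkowski's inequality gives
\[
\|v_{E_{i+1}^c}\|_2\le2\|A_Bv\|_2+(1+4\sqrt2)\|v_{E_i^c}\|_2 .
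\]
Hence $\|v_{E_h^c}\|_2\le7^h\|A_Bv\|_2$ for every $h$. For $h=\lceil16\log Q/\log B\rceil$ we have $|E_h|\le dQ^{-4}$, and therefore
\begin{equation}\label{onestep}
\|v\|_2\le7^h\|A_Bv\|_2+\sqrt d\,Q^{-2}\|v\|_\infty .
\end{equation}

\emph{The cascade.} Let $A$ be the composition of $J=\log_2\ell$ such maps, where the $j$th has input dimension $d/2^{j-1}$ and block size $B_j=2^{150\nu j^2}$. The cost is $\sum_jO(2^{-j}d\,\nu j^2)=O(\nu d)$. The product $\Pi=\prod_jB_j=2^{O(\nu J^3)}$ is $\Lambda^{o(1)}$ as $\Lambda\to\infty$, because $J=O(\log(\nu\log\Lambda))$. So the block sizes are permitted, and the bounds on column sparsity and operator norms hold.

If $v$ is $(d/\Lambda)$-sparse, each intermediate vector has at most $\Pi d/\Lambda\le d/(\ell\Pi^5)$ nonzero entries, of modulus at most $\Pi\|v\|_\infty$. Thus \eqref{onestep} applies at every stage. Since $16(\log_27)\sum_jj^{-2}<75$, the product of the factors $7^h$ is at most $7^JQ^{1/(2\nu)}=7^J\sqrt\Lambda$. Iterating \eqref{onestep} yields \eqref{lower}, because $J\,\Pi\,7^J\le\sqrt\Lambda$.
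\end{proof}

The second lemma uses the following theorem (\cite{RV}, in the form of \cite[Theorem 12.31]{FR}). Draw $M$ rows independently and uniformly from the $\pm1$ Walsh--Hadamard matrix of order $B$, and divide by $\sqrt M$. If $\rho\in(0,1)$ and $M\ge C\rho^{-2}s\log^4B$, then with probability at least $1-B^{-\log^3B}$ the resulting matrix $\Phi$ satisfies
\[
\delta_s(\Phi):=\max_{|X|\le s}\|\Phi_X^\top\Phi_X-I\|_{2,2}\le\rho .
\]
Combining such bounds with random column signs goes back to Krahmer and Ward (see \cite[Chapter 9]{FR}); a related estimate for $\|\cdot\|_{[s]}$ is \cite[Theorem 3.2]{DMS}. We work block by block, so that only $\log Q$ appears and $\log d$ does not.

\begin{lemma}[Estimating coordinates]\label{point}
There is a random matrix $F$ with $d'$ columns, at most $2D\Lambda^2k$ rows and $\|F\|_{\infty,\infty}\le Q^5$, which can be applied in $O_\nu(d)$ operations and has the following property. Fix $w\in\R^{d'}$ with $\|w\|_2\le1$ and $\|w\|_\infty\le Q/\sqrt d$. With probability at least $1-De^{-L}$, for every $\xi$ with $\|\xi\|_\infty\le\eta$, a decoder computes from $Fw+\xi$ a vector $\tilde w$ such that
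\[
\|\tilde w-w\|_{[L]}\le\Lambda\tau\sqrt L .
\]
The decoder takes $O_\nu(d)$ operations and maps $0$ to $0$.
\end{lemma}

\begin{proof}
Put $B=\min\{d',Q^5\}$, $g=d'/B$, $s_0=\lceil\Lambda k/g\rceil$ and $M=\Lambda s_0$. Since $g\le L$, we have $s_0\le2\Lambda k/g\le2\ell B/\Lambda^2$, and so $M\le B$. By the quoted theorem and a union bound over $s$, we can fix $\Phi\in\R^{M\times B}$ with
\[
\delta_{2s}(\Phi)\le\beta\sqrt{s/M}\quad\text{for all }s\le s_0,\qquad\text{where }\beta=C\log^2Q .
\]

\emph{Construction.} Fix $D$ partitions of $[d']$ into $g$ blocks of size $B$ with the following property.
\begin{quote}
$(*)$ If fewer than $2g/\Lambda$ blocks are marked in each of $5\nu$ partitions, then fewer than $d'/Q^4$ coordinates lie in a marked block of all $5\nu$.
\end{quote}
This is trivial for $g=1$. Otherwise put $u=d'/Q^4=gQ$ and choose the partitions at random. A given marking violates $(*)$ with probability at most
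\[
\binom{d'}u(2/\Lambda)^{5\nu u}\le(e\,32^\nu/Q)^u\le e^{-u}.
\]
There are at most $2^{D+Dg}<e^u$ markings, so suitable partitions exist.

For each partition, let $\Phi^\oplus$ apply $\Phi$ to every block, and let $\Sigma$ be a random diagonal sign matrix. The matrix $F$ stacks the $D$ matrices $\Phi^\oplus\Sigma$. It has $DgM\le2D\Lambda^2k$ rows, each of $\ell_1$ norm at most $B$, and costs $O(Dd'\log B)=O(Dd)$ operations. The decoder applies $(\Phi^\oplus\Sigma)^\top$ to each part, takes the coordinatewise median of the $D$ results, and clips it to $[-Q/\sqrt d,Q/\sqrt d]$. The perturbation $\xi$ changes each output coordinate by at most $\sqrt M\eta\le\tau$, so we first take $\xi=0$.

\emph{One partition.} The error is $v=\Sigma E\Sigma w$, where $E=(\Phi^\oplus)^\top\Phi^\oplus-I$. Call a block $b$ \emph{overloaded} if $\|w_b\|_2^2>\Lambda/g$. There are fewer than $g/\Lambda$ such blocks. Call $X\subset[d']$ \emph{admissible} if $|X|\le L$, $X$ avoids the overloaded blocks, and $s_b:=|X\cap b|\le s_0$ for all $b$. We show that, with probability at least $1-e^{-L}$,
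\begin{equation}\label{adm}
\|v_X\|_2\le\tau\sqrt L\quad\text{for every admissible }X .
\end{equation}

Let $y$ be a unit vector supported on an admissible $X$, and put $\omega=\beta\sqrt{\Lambda/(gM)}\le\beta\tau/\sqrt\Lambda$. The vector $Ey$ vanishes on the blocks that miss $X$. In any other block $b$, its $s_b$ largest entries have norm at most $\beta\sqrt{s_b/M}\,\|y_b\|_2$. By Cauchy--Schwarz, these entries contribute at most
\[
\omega\sum_b\sqrt{s_b}\,\|y_b\|_2\le\omega\sqrt L
\]
to $\langle Ey,\Sigma w\rangle$. The remaining entries in $b$ have modulus at most $\beta\|y_b\|_2/\sqrt M$. So the remaining terms form a Rademacher sum of variance at most $\omega^2$.

Take a $\frac12$-net of the unit sphere on each admissible $X$. These nets have at most $(5ed'/L)^L\le(5eQ)^L$ points in total. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-L}$ every admissible $X$ satisfies
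\[
\|v_X\|_2=\|(E\Sigma w)_X\|_2\le2\omega\Bigl(\sqrt L+\sqrt{2L\log(5e^2Q)}\Bigr)\le\tau\sqrt L .
\]
This proves \eqref{adm}.

Let $Y$ be the set of coordinates outside the overloaded blocks at which $|v_i|>\tau$. By \eqref{adm}, $Y$ has no admissible subset of size $L$. Hence $\sum_b\min\{|Y\cap b|,s_0\}<L$. In particular, fewer than $L/s_0\le g/\Lambda$ blocks have $|Y\cap b|\ge s_0$. Mark these blocks and the overloaded ones. The part of $Y$ in unmarked blocks is admissible. So the restriction of $v$ to the unmarked blocks has $\|\cdot\|_{[L]}$-norm at most $2\tau\sqrt L$.

\emph{The median.} Assume \eqref{adm} for all $D$ partitions. By $(*)$, at most $2^Dd/Q^4$ coordinates lie in $5\nu$ or more marked blocks. After clipping, the error on these coordinates has Euclidean norm at most $2^{D/2+1}/Q\le\tau\sqrt L$. At any other coordinate, a majority of the estimates come from unmarked blocks. The error of the median is then at most the sum of the moduli of their errors. Including the effect of $\xi$, we get $\|\tilde w-w\|_{[L]}\le(2D+2)\tau\sqrt L\le\Lambda\tau\sqrt L$.
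\end{proof}

\begin{proof}[Proof of Lemma~\ref{sketch}]
Draw $D$ independent uniform partitions of $[d]$ into $d'$ \emph{buckets} of size $\ell$. Let $P_a\in\R^{d'\times d}$ compute the bucket sums of the $a$th partition, and draw $F$ independently. The matrix $G_0$ stacks
\[
FP_1/\Lambda,\ \dots,\ FP_D/\Lambda,\ FA/\Lambda .
\]
The matrix $G_1$ stacks $4L+1$ independent sampling matrices on $\R^d$ with $u=\lceil d/p\rceil$, each without its factor $\sqrt{d/(qu)}$. Note that $d/L\le qu\le2d/L$ and $u\le Q$. There are at most $2D(D+1)\Lambda^{20}p+5p\le\Lambda^{21}p$ rows. The other claims about $G$ in (a) follow from Lemmas~\ref{tanner} and~\ref{point}.

Lemma~\ref{point} applies to the vectors $P_az/\Lambda$ and $Az/\Lambda$. Except with probability $C_\nu e^{-L}$, the decoder thus obtains estimates of every $P_az$ and of $Az$, each with error at most
\begin{equation}\label{est}
\Lambda^2\tau\sqrt L\quad\text{in the norm }\|\cdot\|_{[L]} .
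\end{equation}

\emph{Step 1: all but a few coordinates.} Let $H=\{i:|z_i|>\tau\}$, so that $|H|\le k$. Let $U_a$ be the set of $i$ whose bucket in partition $a$ contains an element of $H\setminus\{i\}$.

Fix $V\subset[d]$ and put $j=\lceil L+|V|/\Lambda^2\rceil$. We bound the probability that $j$ different buckets each contain an element of $V$ and a different element of $H$. It is zero if $j>d'$. Otherwise, choosing the buckets and two slots in each, it is at most
\[
\binom{d'}j\ell^{2j}\frac{(|V|k)^j}{d(d-1)\cdots(d-2j+1)}\le\Bigl(\frac{e^3\ell|V|k}{dj}\Bigr)^j\le\Bigl(\frac{e^3\ell}\Lambda\Bigr)^j\le e^{-L}.
\]
Here we bounded the falling factorial below by $(d/e)^{2j}$ and used \eqref{ranges}. So $|V\cap U_a|\le\ell L+|V|/\Lambda$ with probability at least $1-e^{-L}$.

Start from $V=[d]$ and apply this successively to any $5\nu$ of the independent partitions. Their sets $U_a$ have at most $2\ell L+d/\Lambda^{5\nu}\le3\ell L$ common elements. Except with probability $C_\nu e^{-L}$, this holds for every choice of $5\nu$ partitions.

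By \eqref{est}, fewer than $L$ bucket estimates in each partition have error above $\Lambda^2\tau$. Let $I$ consist of the coordinates in these buckets and the coordinates that belong to at least $5\nu$ of the sets $U_a$. Then
\[
|I|\le(D+3\cdot2^D)\ell L\le s:=\Lambda L .
\]
Let $v_i$ be the median of the $D$ estimates for the buckets containing $i$, clipped to $[-Q/\sqrt d,Q/\sqrt d]$. For $i\notin I$, a majority of these estimates lie within $(\ell+\Lambda^2)\tau\le\theta:=2\Lambda^2\tau$ of $z_i$. Therefore
\[
z-v=h+h^\flat,\qquad\operatorname{supp}h\subset I,\qquad\|h\|_\infty\le2Q/\sqrt d,\qquad\|h^\flat\|_\infty\le\theta .
\]

\emph{Step 2: the remaining coordinates.} Subtract $Av$ from the estimate of $Az$, and call the result $y$. Put $s'=\Lambda^8L$. From \eqref{est} and $\|Ah^\flat\|_\infty\le\Lambda\theta$ we get
\[
\|y-Ah\|_{[s']}\le\sqrt{s'}\,(\Lambda\theta+\Lambda^2\tau)\le\zeta:=3\Lambda^7\tau\sqrt L .
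\]
The decoder finds a point $\hat h$ that minimizes, to within $\zeta$, the convex function
\[
\Psi(x)=\|x\|_1/\sqrt s+\Lambda^2\|y-Ax\|_{[s']}\qquad\text{on the cube }\|x\|_\infty\le2Q/\sqrt d .
\]
The cube has diameter $4Q$, the function is $(\sqrt Q+\Lambda^3)$-Lipschitz, and $\zeta\ge Q^{-1/2}$. So $Q^{O(1)}$ projected subgradient steps suffice, each costing $O_\nu(d)$. We start at $0$ and return the best iterate.

We bound $w=\hat h-h$ by a version of the cone argument from compressed sensing \cite{FR}. We have $\|\hat h\|_1\ge\|h\|_1+\|w\|_1-2\sqrt s\,\|w\|_2$ and $\|y-A\hat h\|_{[s']}\ge\|Aw\|_{[s']}-\zeta$. So $\Psi(\hat h)\le\Psi(h)+\zeta$ gives
\begin{equation}\label{cone}
\|w\|_1/\sqrt s+\Lambda^2\|Aw\|_{[s']}\le2\|w\|_2+3\Lambda^2\zeta .
\end{equation}
Let $w'$ keep the $\Lambda^6s\le d/\Lambda$ largest entries of $w$. Then $\|w-w'\|_2\le\|w\|_1/(\Lambda^3\sqrt s)$. The vector $Aw'$ is $s'$-sparse, so $\|Aw'\|_2\le\|Aw\|_{[s']}+\Lambda\|w-w'\|_2$. Apply \eqref{lower} to $w'$, using $\|w'\|_\infty\le4Q/\sqrt d$, and then apply \eqref{cone}:
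\[
\|w\|_2\le\Lambda\|Aw\|_{[s']}+2\Lambda^2\|w-w'\|_2+\frac{4\Lambda}Q
\le\frac2\Lambda\bigl(2\|w\|_2+3\Lambda^2\zeta\bigr)+\frac{4\Lambda}Q .
\]
Hence $\|w\|_2\le20\Lambda\zeta$.

Let $\hat z$ be obtained by soft thresholding $v+\hat h=z-h^\flat+w$ at level $\theta$. Soft thresholding is $1$-Lipschitz. It maps $z_i-h_i^\flat$ to a number that has modulus at most $|z_i|$ and lies within $2\theta$ of $z_i$. Since $2\theta\sqrt L+20\Lambda\zeta\le\Lambda^9\tau\sqrt L\le\epsilon$, we conclude that
\begin{equation}\label{approx}
\|z-\hat z\|_{[L]}\le\epsilon,\qquad\|\hat z\|_2\le2 .
\end{equation}

\emph{Step 3: the norm.} Condition on the random choices in $G_0$. This fixes $\xi_0$ and $\hat z$, and we assume \eqref{approx}. For each sampling matrix $S$, consider
\[
Z=\|Sz\|_2^2-\|S\hat z\|_2^2+\|\hat z\|_2^2 .
\]
With $z^\pm=z\pm\hat z$, we have $\|z^\pm\|_2\le3$ and
\[
Z-\|z\|_2^2=\langle Sz^+,Sz^-\rangle-\langle z^+,z^-\rangle .
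\]
By \eqref{approx}, at most $L/100$ entries of $z^-$ exceed $10\epsilon/\sqrt L$ in modulus. Let $z^\circ$ be $z^-$ with these entries set to zero. Then $|\langle z^+,z^--z^\circ\rangle|\le3\epsilon$.

With probability at least $0.98$, none of these entries is among the $qu\le2d/L$ samples, and then $Sz^-=Sz^\circ$. By \eqref{var} and $d/(qu)\le L$, we have $\Var\langle Sz^+,Sz^\circ\rangle\le(900+162)\epsilon^2$. By the inequalities of Chebyshev and Markov, the bounds $|Z-\|z\|_2^2|\le C\epsilon$ and $\|Sz\|_2\le10$ hold together with probability at least $0.9$.

The decoder knows $Sz$ up to an error of Euclidean norm at most $\sqrt d\,\eta\le\epsilon$. On the event above, this changes $Z$ by at most $21\epsilon$. The decoder returns the median of its $4L+1$ values, and the median rule proves (b). Each step maps the zero input to zero, and the total decoding time is $O_\nu(dQ^C)$.
\end{proof}

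\section{The quantizers and their properties}\label{app-quant}

In both proofs, $z=x-y$ and $t=\|z\|_2$.

\begin{proof}[Proof of Lemma~\ref{high}]
Let $S$ be a sampling matrix with $u=\lceil K^2/(q\alpha^2)\rceil$, and let $\xi^1,\xi^2$ be independent and uniform on $[0,1)^q$. Store the integer vectors $k^a(x)=\lfloor Sx/\alpha+\xi^a\rfloor$ for $a=1,2$. The estimate is
\[
Z=\alpha^2\bigl\langle k^1(x)-k^1(y),\,k^2(x)-k^2(y)\bigr\rangle .
\]
Given $S$, the variables $\alpha(k_j^a(x)-k_j^a(y))$ are independent, with mean $(Sz)_j$. Each takes only the two multiples of $\alpha$ that enclose its mean, so its variance is at most $\min\{\alpha^2,\alpha|(Sz)_j|\}$. Thus $Z$ has conditional mean $\|Sz\|_2^2$ and conditional variance at most $3\alpha^2\|Sz\|_2^2$. By \eqref{var} and $\|z\|_\infty\le2K/\sqrt n$,
\[
\E Z=t^2,\qquad\Var Z\le7\alpha^2t^2+2\epsilon^2t^4 .
\]
So $|Z-t^2|\lesssim\epsilon t^2+\alpha t$ with probability at least $0.99$.

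With probability at least $0.99$ we also have $\|Sx\|_2\le10$, and then $\|k^a(x)\|_1\le q(1+10\epsilon/\alpha)$. Write each integer $j$ in a prefix-free code with $O(\log(2+|j|))$ bits. By concavity, this takes $O(q\log(2\epsilon/\alpha))$ bits in total, and we pad to a fixed length. If $\|Sx\|_2>10$, store zero vectors instead.

Repeat $4L+1$ times and apply the median rule. The embedding time is $O(Lqu+m)=O(K^2L/\alpha^2)$, since $\alpha\le\epsilon$. Decoding takes $O(m)$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{low}]
Pad with zeros to a power of two $d<2n$, so that $\|x\|_\infty\le2K/\sqrt d$. Let $\Lambda$ be the least power of two that exceeds a sufficiently large constant depending on $\nu$ and satisfies
\[
Q=\Lambda^\nu\ge\min\{2n,4K^2/\alpha^2\}.
\]
Then $\Lambda=O_\nu(\mu^{2/\nu})$ and $d\le QL$. Moreover, for every $R\ge R_0:=\max\{t,\alpha\}$,
\begin{equation}\label{scaled}
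\|z/R\|_2\le1,\qquad\|z/R\|_\infty\le\min\bigl\{1,\,4K/(\alpha\sqrt d)\bigr\}\le Q/\sqrt d .
\end{equation}

We apply Lemma~\ref{sketch} with $\Lambda L$ in place of $L$, and with $\epsilon$ reduced by a constant factor so that the error in (b) is at most $\epsilon/16$. If the lower bound on $d$ required there fails, then $d=O(\Lambda^{22}p)$. In that case we round each coordinate of $x$ to the nearest multiple of $\alpha/\sqrt d$. This changes distances by at most $\alpha$ and meets all the claimed bounds.

Otherwise, round each entry of $Gx$ to the nearest multiple of $\alpha\eta/2$. There are $O(\Lambda^{22}p)$ entries, and no more than $d$. Each is specified by an integer of modulus $O(Q^8K/\alpha)$. This gives the stated length and embedding time. The difference $w$ of two rounded sketches satisfies $\|w-Gz\|_\infty\le\alpha\eta/2$.

For a scale $R=2^j\alpha$ with $j\ge0$, form $w/R$ and set its entries of modulus at most $\eta/2$ to zero. Call the result $w_R$, and put $Z_R=R^2\Dec(w_R)$. The vector $w_R-G(z/R)$ is a perturbation of the kind allowed in Lemma~\ref{sketch}(b).

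By \eqref{scaled}, $\|w\|_\infty\le2Q^9R_0\eta$. So $w_R=0$ and $Z_R=0$ whenever $R\ge4Q^9R_0$. There are $O(\log Q)$ scales in $[R_0,4Q^9R_0)$. Except with probability $O_\nu(e^{-\Lambda L}\log Q)\le e^{-L}$, all of them satisfy
\[
|Z_R-t^2|\le\epsilon R^2/16 .
\]

The decoder starts at the least scale $R\ge2$. It returns $Z_R$ if $Z_R>R^2/8$ or $R=\alpha$, and otherwise halves $R$. Whenever it continues, $t\le R/2$ and $\alpha\le R/2$. So it never reaches a scale below $R_0$. When it stops, $R<4Q^9R_0$, and either $R=\alpha$ or $R^2\le16t^2$. Its error is therefore at most $\epsilon t^2+\alpha^2$. It visits $O(\log(1/\alpha))$ scales, which gives the decoding time.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{app-main}

\textbf{Parts (i) and (ii).} Put $\alpha'=\alpha/4$ and $\epsilon'=\max\{\epsilon,\alpha'\}$. It suffices to construct an $(\epsilon',\alpha',L)$-code for $\cW_K^n$. Indeed, let $\Delta=\sqrt{\max\{Z,0\}}$. Use $|\Delta-t|\le|Z-t^2|/t$ when $t\ge\alpha'$, and $|\Delta-t|\le|Z-t^2|^{1/2}$ otherwise. Since $t\le2$, this gives
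\[
|\Delta-t|\le\epsilon't+2\alpha'\le\epsilon t+\alpha .
\]
The probability that some pair in $\cT$ fails is at most $N^2e^{-L}\le\delta$.

If $n\ge K^2L/\alpha^2$, Lemma~\ref{high} gives the bounds in (ii), and these imply the bounds in (i). Assume now that $n<K^2L/\alpha^2$, so that $T_*=n$.

Apply Lemma~\ref{flat} with $\alpha'$. Taking $y=0$ there gives $\|\psi_a(x)\|_2\le2$. So $\psi_a(x)/2\in\cW_{K'}^{2n}$, where $K'=C\alpha^{-18}$ and $C$ is large. Encode both of these vectors with an $(\epsilon',\alpha',L)$-code for $\cW_{K'}^{2n}$. Let $Z_a$ be four times the decoded value for $\psi_a$. Since $t_a^2\le2t^2+\alpha'^2$, with probability at least $1-2e^{-L}$,
\[
|Z_2-Z_1-t^2|\le\alpha'^2+\sum_{a=1}^2|Z_a-t_a^2|\lesssim\epsilon't^2+\alpha't+\alpha'^2 .
\]
After adjusting constants, this is the required code. It remains to choose the code for $\cW_{K'}^{2n}$.

If $n\ge L\alpha^{-38}$, use Lemma~\ref{high}. The total time is $O(n+K'^2L/\alpha^2)=O(n)$. This completes (ii) and gives (i) in this range.

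If $n<L\alpha^{-38}$, then $2n\le K'^2L/\alpha'^2$, so Lemma~\ref{low} applies. Here $\mu\lesssim\min\{n,1/\alpha\}^{19}$ and $\log(K'/\alpha')\lesssim\log(1/\alpha)$. The choice $\nu=\lceil836/\gamma\rceil$ gives the length and embedding time in (i). The decoding time is $O_\gamma(n\mu^C\log(1/\alpha))$, which satisfies both bounds in (i) because $n<L\alpha^{-38}$.

\medskip
\textbf{Part (iii).} We use the indistinguishability argument familiar from sampling lower bounds \cite{CEG}. Put
\[
s=\lceil100\alpha^2n/K^2\rceil\le\lceil n/4\rceil\le n/2 .
\]
Let all entries of $x$ equal $1/(2\sqrt n)$. For $I\subset[n]$ of size $s$, obtain $y^I$ from $x$ by replacing the entries in $I$ with $-K/(2\sqrt n)$. Since $sK^2/n\le5/4$, these vectors lie in $\cW_K^n$. They also satisfy the stronger condition $\|v\|_\infty\le Kn^{-1/2}\|v\|_2$ used in \cite{ZS}.

We have $\|x-y^I\|_2\ge5\alpha$. If $f(y^I)=f(x)$, then \eqref{goal} for the pairs $(x,x)$ and $(x,y^I)$ would force one number to be at most $\alpha$ and at least $3\alpha/2$. So \eqref{goal} fails in that case.

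Suppose that $f$ always reads at most $T$ coordinates. We may assume $T\le n/4$. Fix the draw of $f$, and choose $I$ uniformly. If $I$ misses the coordinates read on input $x$, then $f(y^I)=f(x)$. This has probability at least
\[
\prod_{i=0}^{T-1}\Bigl(1-\frac s{n-i}\Bigr)\ge\Bigl(1-\frac{4s}{3n}\Bigr)^T\ge e^{-4sT/n}.
\]
Let $\cT$ consist of $x$ and $N-1$ independent copies of $y^I$. Averaging the accuracy guarantee over $\cT$ gives
\[
e^{-2\delta}\le1-\delta\le\exp\bigl(-(N-1)e^{-4sT/n}\bigr).
\]
Since $N/\delta\ge8$, it follows that
\[
\frac{4sT}n\ge\log\frac{N-1}{2\delta}\ge\frac13\log\frac N\delta\gtrsim L .
\]
Finally, $s\le\max\{1,200\alpha^2n/K^2\}$, so $T\gtrsim\min\{n,K^2L/\alpha^2\}=T_*$. \qed

\end{document}
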